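\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\DTs}{\mathrm{DT}_{\mathrm{skip}}}
\newcommand{\DTr}{\mathrm{DT}_{\mathrm{replay}}}

\title{What Doubling Tricks Can Do When They Keep Their Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A doubling trick makes a bandit algorithm independent of the horizon $T$. Besson and Kaufmann conserve $\sqrt T$ regret bounds with one trick, and $\log T$ bounds, at a loss of $4$, with another. For stochastic bandits with $K$ arms, we show that a single trick can do both if it consults past rewards. For exponential families and any base algorithm, our first trick conserves all bounds in $T^\gamma(\log T)^\delta$, $\gamma>0$, at a constant loss. When the best arm is unique, it also conserves the coefficient of $\log T$ of each arm \emph{with no loss}. On a logarithmic bound for the total regret its loss is $K-1$, which is optimal among all conversions that keep the $\sqrt T$ rate. For arbitrary rewards, a second trick conserves every nondecreasing bound on the expected pulls of an arm, at all times, up to a factor $O(K\log\log T)$. The factor $\log\log T$ is necessary even with two arms.
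\end{abstract}

\noindent\textbf{Keywords:} Stochastic Bandits; Unknown Horizon; Doubling Trick; Sample Reuse.

\section{Introduction}

In a multi-armed bandit problem, a learner samples repeatedly from several unknown distributions and tries to collect a large total reward. Many algorithms are tuned for a given number of rounds, which in applications is rarely known. One would like a general method to make them \emph{anytime} while keeping their guarantees.

Formally, a problem $\nu=(\nu_1,\dots,\nu_K)$ consists of $K\ge2$ distributions with finite means. Pulling arm $k$ returns an independent draw from $\nu_k$. Let $\Delta_k(\nu)$ be the gap between the largest mean and that of arm $k$, and let $N_k(T)$ count the pulls of arm $k$ in the first $T$ rounds. The regret of an algorithm $\cB$ is
\[
R_T(\cB,\nu):=\sum_{k=1}^K\Delta_k(\nu)\,\E_\nu[N_k(T)].
\]
A \emph{base algorithm} is any family $\cA=(\cA_n)_{n\ge1}$ of possibly randomized algorithms, where $\cA_n$ plays $n$ rounds. We write
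\[
a_k(n,\nu):=\E_\nu[N_k(n)]\ \text{ under }\cA_n,\qquad r(n,\nu):=R_n(\cA_n,\nu).
\]
The members of the family may be unrelated, and they may perform well only on some structured set of problems.

\citet{BK18} studied what restarting $\cA$ at times $T_i$ does to a bound
\begin{equation}\label{eq:generic}
r(n,\nu)\le c\,n^\gamma(\log n)^\delta+o\bigl(n^\gamma(\log n)^\delta\bigr).
\end{equation}
Geometric times $T_i\approx b^i$ conserve it for $\gamma>0$, with the constant $c$ multiplied by the \emph{loss} $b^\gamma(b-1)^\gamma/(b^\gamma-1)$ (their Theorem~4). However, they turn $\log T$ into $(\log T)^2$ (their Theorem~5). Exponential times $T_i\approx a^{b^i}$ conserve it for $\gamma=0$, with a loss $b^{2\delta}/(b^\delta-1)\ge4$, but for $\gamma>0$ the guarantee degrades from $T^\gamma$ to $T^{b\gamma}$ (their Theorem~7). They asked whether one trick can conserve both kinds of bounds, and they expected that doubling could not retain the optimal constant of \citet{LR85}.

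We answer this question for tricks that may use the rewards of earlier phases.
\begin{itemize}
\item For exponential families, one trick conserves \eqref{eq:generic} for every $\gamma>0$ and, when the best arm is unique, for $\gamma=0$ and every $\delta>0$. No exponent is degraded. For logarithmic bounds that hold arm by arm, the loss drops from $4$ to $1$ (Theorem~\ref{thm:skip}).
\item If a logarithmic bound is only known for the total regret, the best loss compatible with the $\sqrt T$ rate is exactly $K-1$ (Theorems~\ref{thm:skip} and~\ref{thm:lbK}).
\item For arbitrary rewards, no constant loss is possible. The price of conserving all bounds at once is $\Theta(\log\log T)$ for fixed $K$, with a lower bound that needs only two arms (Theorems~\ref{thm:replay} and~\ref{thm:lbloglog}).
\end{itemize}
The lower bounds apply to every anytime algorithm. Unlike the upper bounds of \citet{BK18}, ours do not cover adversarial rewards.

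Section~\ref{sec:memory} discusses earlier work and states a basic tool. Section~\ref{sec:skip} treats exponential families and Section~\ref{sec:replay} arbitrary rewards. The two lower bounds are proved in the appendix.

\section{Doubling Tricks with Memory}\label{sec:memory}

Let $Y_{k,s}$ be the reward of the $s$-th pull of arm $k$. We call the i.i.d.\ sequence $(Y_{k,s})_{s\ge1}$ the \emph{tape} of arm $k$. After $T$ rounds, its first $N_k(T)$ entries are \emph{stored}. Geometric doubling performs badly on logarithmic bounds because each restart pays again for the same exploration. Both of our tricks keep geometric horizons. The first \emph{skips} a restart when the stored entries show that this is safe. The second \emph{replays} them to new copies of $\cA$.

\paragraph{Related work.}
The doubling trick for bandits goes back to \citet{ACFS95}, and \citet{AO10} used its exponential version. The algorithm kl-UCB$^{++}$ of \citet{MG17} is both minimax and asymptotically optimal for a known horizon. \citet{GHMS22} obtained both properties without the horizon for rewards in $[0,1]$. They did so with a dedicated algorithm, after noting that standard doubling fails. We know of no earlier conversion that keeps both properties for an arbitrary base algorithm.

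Several of our ingredients are borrowed. Exploiting an arm once a likelihood ratio test succeeds is the approach of \citet{GL97}, \citet{CMP17} and \citet{DM22}; a recent version uses e-values \citep{EV26}. Those tests aim at an asymptotic lower bound, whereas our threshold is set by the regret of $\cA$ on each alternative. Our statistic is the split likelihood ratio of \citet{WRB20}. Shifting a geometric sequence at random is classical in online algorithms \citep{KRT96}. Feeding stored rewards to a base algorithm on request appears in \citet{JGS13} and \citet{BSTXY22}. The vote in Section~\ref{sec:replay} is a form of the median trick \citep{JVV86}. Finally, \citet{SA11} separated anytime from horizon-dependent policies for a different criterion, the tails of the regret.

\paragraph{Elements of regret analysis.}
We use two standard consequences of the chain rule for the Kullback--Leibler divergence. The first follows from the fundamental inequality of \citet{GMS19}, and the second from Pinsker's inequality.

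\begin{lemma}[Change of Measure]\label{lem:com}
For any algorithm, any two problems $\nu,\nu'$, any arm $j$ and any $n\ge1$,
\begin{align}
\sum_{k}\E_\nu[N_k(n)]\,\KL(\nu_k,\nu'_k)&\ge\frac{\E_\nu[N_j(n)]}{n}\,\log\frac{n}{\E_{\nu'}[N_j(n)]}-\log2,\label{eq:com}\\
\bigl|\E_\nu[N_j(n)]-\E_{\nu'}[N_j(n)]\bigr|&\le n^{3/2}\max_k\sqrt{\KL(\nu_k,\nu'_k)}.\label{eq:pinsker}
\end{align}
\end{lemma}

\section{What the Skipping Trick Can and Can't Do}\label{sec:skip}

In this section the arms belong to a known parametric family.

\begin{definition}[Exponential Family]\label{def:family}
The rewards have densities $p_z(y)=\exp(\langle z,\phi(y)\rangle-\psi(z))$ with respect to a fixed measure, where $z$ ranges over an open convex set $\Theta\subset\mathbb R^d$. We assume that $\nabla^2\psi$ is positive definite and that the mean of $p_z$ is finite and continuous in $z$. A problem is identified with a point $\theta\in\Theta^K$, and
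\[
\KL(z,z')=\psi(z')-\psi(z)-\langle\nabla\psi(z),z'-z\rangle.
\]
\end{definition}

Examples are Bernoulli and Poisson rewards, Gaussian rewards with known or unknown variance, and all distributions with a given finite support. Let $\hat\theta_{k,s}$ be the solution of $\nabla\psi(z)=\frac1s\sum_{t\le s}\phi(Y_{k,t})$ in $\Theta$, or a fixed point of $\Theta$ if there is none.

Fix $b>1$, draw $U$ uniformly in $[0,1]$, and let $\tau_i=\lceil b^{i+U}\rceil$ for $i\ge0$. For $i\ge1$, let
\[
n_i=\lfloor b^{i-1}/(2K)\rfloor,\qquad F_i=\lceil\log^4i\rceil,\qquad u_i=\lceil i\log i\rceil,\qquad Q_i=\lfloor\sqrt{\log i}\rfloor.
\]
Choose $i_0\ge3$ such that $F_i\le u_i\le n_i$ for all $i\ge i_0$.

\begin{definition}[Skipping Test]\label{def:test}
In phase $i\ge i_0$, a \emph{pair} $(j,m)$ is an arm $j$ and an integer vector $m$ with $m_j=2n_i$ and $F_i\le m_k\le u_i$ for $k\ne j$. With $s_k=\lceil m_k/\log i\rceil$, let
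\[
W_i(m,\lambda):=\prod_{k=1}^K\ \prod_{t=s_k+1}^{m_k}\frac{p_{\hat\theta_{k,s_k}}(Y_{k,t})}{p_{\lambda_k}(Y_{k,t})},
\qquad \alpha_i:=\frac{e^{-\log^2i}}{K u_i^{K-1}}.
\]
The pair \emph{passes} if
\begin{equation}\label{eq:test}
\tau_i\,\Delta_j(\lambda)\le\alpha_i\,\bigl(r(n_i,\lambda)+\Delta_j(\lambda)\bigr)\,W_i(m,\lambda)\qquad\text{for all }\lambda\in\Theta^K.
\end{equation}
\end{definition}

Both sides are continuous in $\lambda$, by \eqref{eq:pinsker}, so this is a measurable event. The test asks for enough evidence against each $\lambda$ to charge the cost of playing $j$ to the regret that $\cA$ would suffer on $\lambda$ anyway.

\begin{algo}[The Skipping Trick $\DTs(\cA,b)$]
Phase $i=0,1,\dots$ has two parts.

\emph{Sampling step} (only if $i\ge i_0$). Let the \emph{leader} $j$ be a most pulled arm; it has at least $b^{i-1}/K\ge2n_i$ stored entries. Pull arms until each has at least $F_i$ stored entries, and set $\hat\theta=(\hat\theta_{k,F_i})_k$. Consider the following vectors $x$ in order:
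\begin{itemize}
\item[(A)] $x_k=v/\max\{\Delta_k(\hat\theta),1/i\}$, for $v=1,2,\dots,\lfloor i/\log i\rfloor$;
\item[(B)] $x_k=(h_k(q)+1/q)\log n_i$, for $q=Q_i,Q_i-1,\dots,2$, where $h_k(q)=\max\limits_{q\le n\le Q_i}\dfrac{a_k(n,\hat\theta)}{\log n}$;
\item[(C)] $x_k=u_i$.
\end{itemize}
For each of them, set $m_j=2n_i$ and $m_k=\min\{u_i,F_i+\lceil x_k\rceil\}$ for $k\ne j$. Pull each arm $k$ until it has at least $m_k$ stored entries, and test $(j,m)$. Stop at the first pair that passes.

\emph{Block.} If a pair has passed, play $j$ for $\tau_i$ rounds (a \emph{skip}). Otherwise, run a fresh copy of $\cA_{\tau_i}$ (a \emph{restart}).
\end{algo}

The trick needs the functions $a_k(n,\cdot)$. They are determined by $\cA$ and the family, so they cost no real pulls. We do not claim that \eqref{eq:test} can be checked efficiently.

\subsection{Conserving Both Kinds of Bounds by Skipping}

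\begin{theorem}\label{thm:skip}
Consider a family as in Definition~\ref{def:family}, any base algorithm $\cA$ and any $b>1$. The anytime algorithm $\cA'=\DTs(\cA,b)$ has all of the following properties.
\begin{enumerate}
\item[(i)] Let $\cM\subset\Theta^K$ have bounded gaps, and let $0<\gamma<1$ and $\delta\ge0$. If $\sup_{\theta\in\cM}r(n,\theta)\le(c+o(1))\,n^\gamma(\log n)^\delta$, then
\[
\sup_{\theta\in\cM}R_T(\cA',\theta)\le\Bigl(\frac{(b-1)^\gamma}{\gamma\log b}\,c+o(1)\Bigr)\,T^\gamma(\log T)^\delta.
\]
\item[(ii)] If $\theta$ has a unique best arm and $r(n,\theta)=O(\log n)$, then every suboptimal arm $k$ satisfies
\[
\limsup_{T\to\infty}\frac{\E_\theta[N_k(T)]}{\log T}\le\limsup_{n\to\infty}\frac{a_k(n,\theta)}{\log n}.
\]
\item[(iii)] If $\theta$ has a unique best arm and $r(n,\theta)\le(c+o(1))(\log n)^\delta$ with $\delta>0$, then
\[
R_T(\cA',\theta)\le\bigl((K-1)\,c+o(1)\bigr)(\log T)^\delta.
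\]
For $\delta>1$, one even has $R_T(\cA',\theta)=O(\log T\log\log T)$.
\end{enumerate}
\end{theorem}

The algorithm is not given $\cM$, $c$, $\gamma$ or $\delta$. Since $1-b^{-\gamma}<\gamma\log b$, the loss in (i) is below that of \citet[Theorem~4]{BK18} for every $b$. For $\gamma=1/2$ and $b=5$ it is less than $2.49$, against their best value of about $3.33$. This gain is due to the classical random shift alone. The new fact is that (ii) and (iii) hold together with (i).

Problem-dependent bounds are usually proved in the form $a_k(n,\theta)\le(c_k+o(1))\log n$. Part (ii) then gives $R_T(\cA',\theta)\le(\sum_k\Delta_kc_k+o(1))\log T$, with the original constant. In particular, $\DTs$ applied to kl-UCB$^{++}$ is minimax and asymptotically optimal. By the lower bound of \citet{LR85}, this example also shows that the loss $1$ cannot be lowered.

\subsection{A Regret Lower Bound for Gaussian Arms}

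A base algorithm can explore different arms at different horizons, and an anytime algorithm may then have to pay for all of them. The next result, proved in Appendix~\ref{app:lbK}, shows that the factor $K-1$ in Theorem~\ref{thm:skip}(iii) is optimal for $\delta=1$.

\begin{theorem}\label{thm:lbK}
Let $K\ge2$ and $\eta>0$. There are a set $\cM$ of unit-variance Gaussian problems with means in $[-1,1]$ and unique best arms, a problem $\nu\in\cM$, a constant $c>0$ and a base algorithm such that:
\begin{itemize}
\item $r(n,\cdot)$ is $O(\sqrt n)$ uniformly on $\cM$ and $O(\log n)$ at each point of $\cM$, and $r(n,\nu)\le(c+o(1))\log n$;
\item every anytime algorithm $\cB$ with $\sup_{\cM}R_T(\cB,\cdot)\le T^{1/2+o(1)}$ satisfies
\[
\liminf_{T\to\infty}\frac{R_T(\cB,\nu)}{\log T}\ge(K-1-\eta)\,c.
\]
\end{itemize}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:skip}}

Let $\theta$ be the true problem. We omit it from $r$, $a_k$ and $\Delta_k$, and write $\Delta_{\max}=\max_k\Delta_k$.

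\paragraph{Step 1: a bound for every problem, and proof of (i).}
Regret has three sources.

First, the sampling step of phase $i$ only pulls arms with fewer than $u_i$ stored entries. So all sampling steps up to phase $i$ together pull each arm at most $u_i$ times.

Second, given $U$ and the past, a restart in phase $i$ has expected regret $r(\tau_i)$.

Third, if phase $i$ skips with the pair $(j,m)$, then \eqref{eq:test} at $\lambda=\theta$ bounds the regret of its block by
\[
\tau_i\Delta_j\le\alpha_i\,(r(n_i)+\Delta_{\max})\sum_{\text{pairs }(j',m')}W_i(m',\theta).
\]
There are at most $Ku_i^{K-1}$ pairs. Each $W_i(m',\theta)$ is a fixed function of the tapes and has mean $1$, as one sees by conditioning on the entries used for estimation. Hence
\begin{equation}\label{eq:skipcost}
\E\bigl[\tau_i\Delta_j\,\mathbf 1\{\text{phase $i$ skips}\}\bigr]\le e^{-\log^2i}\,(r(n_i)+\Delta_{\max}).
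\end{equation}

Phase $i$ starts by round $T$ only if $\sum_{l<i}\tau_l<T$, which implies $b^{i+U}\le T':=(b-1)T+b$. Let $L=\lfloor\log_bT'\rfloor$. Averaging over $U$ gives
\[
R_T(\cA',\theta)\le\frac1{\log b}\int_1^{T'}r(\lceil t\rceil)\,\frac{dt}{t}
+\sum_{i=i_0}^Le^{-\log^2i}\,(r(n_i)+\Delta_{\max})+K\Delta_{\max}u_L.
\]
Under the hypothesis of (i), the following estimates are uniform on $\cM$. The first term is at most $(c+o(1))\,(T')^\gamma(\log T')^\delta/(\gamma\log b)$. The second is $o(T^\gamma(\log T)^\delta)$, because $r(n_i)=O(b^{\gamma i}i^\delta)$ and the weights tend to $0$. The third is $O(\log T\log\log T)$. This proves (i).

\medskip
From now on, arm $1$ is the unique best arm of $\theta$, and $r(n)=O((\log n)^\delta)$ for some $\delta>0$. The letter $C$ denotes constants that may change from line to line. Neither these constants nor the meaning of ``large $i$'' depend on $U$, on the pair or on $\lambda$. A sequence is \emph{negligible} if it is $O(i^{-p})$ for every $p$.

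\paragraph{Step 2: a lower bound on the evidence.}
For $\lambda\in\Theta^K$, let $I_k=\KL(\theta_k,\lambda_k)$. As a function of $\lambda_k$, it is convex, and it is comparable to $\|\lambda_k-\theta_k\|^2$ in a ball around $\theta_k$. So it grows at least linearly outside that ball, and
\begin{equation}\label{eq:growth}
\|\lambda_k-\theta_k\|\le C\bigl(\sqrt{I_k}+I_k\bigr).
\end{equation}
Arm $1$ remains optimal in a neighborhood of $\theta$. Hence there is $\kappa>0$ such that
\begin{equation}\label{eq:kappa}
\Delta_1(\lambda)>0\ \Longrightarrow\ \textstyle\sum_kI_k\ge\kappa.
\end{equation}

Let $\xi_{k,s}=\sum_{t\le s}(\phi(Y_{k,t})-\nabla\psi(\theta_k))$. Let $G_i$ be the event that $\|\xi_{k,s}\|\le\sqrt s\,\log i$ for every $k$ and every integer
\[
s\in[\log^3i,\,u_i]\cup\{\lceil2n_i/\log i\rceil,\ 2n_i\}.
\]
All these $s$ are at least $\log^3i$, so the allowed deviation of the average, $\log i/\sqrt s$, tends to $0$. The increments are centered and have a finite moment generating function near $0$. Chernoff's bound on each coordinate therefore gives $\P(G_i^c)\le2dK(u_i+2)e^{-(\log^2i)/C}$ for large $i$, which is negligible. Since $\nabla\psi$ is a diffeomorphism near $\theta_k$, on $G_i$ and for large $i$ all these $s$ satisfy
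\begin{equation}\label{eq:mle}
\|\hat\theta_{k,s}-\theta_k\|\le C\,\frac{\log i}{\sqrt s},\qquad\KL(\theta_k,\hat\theta_{k,s})\le C\,\frac{\log^2i}{s}.
\end{equation}

Take any pair. Both $s_k$ and $m_k$ are among the values of $s$ above. The logarithm of the $k$-th factor of $W_i(m,\lambda)$ equals
\[
(m_k-s_k)\bigl(I_k-\KL(\theta_k,\hat\theta_{k,s_k})\bigr)+\langle\hat\theta_{k,s_k}-\theta_k,\zeta\rangle+\langle\theta_k-\lambda_k,\zeta\rangle,
\]
where $\zeta=\xi_{k,m_k}-\xi_{k,s_k}$. On $G_i$ we have $\|\zeta\|\le2\sqrt{m_k}\log i$. As $m_k/s_k\le\log i$, \eqref{eq:mle} shows that the two terms containing $\hat\theta_{k,s_k}$ are at most $C\log^3i$ in absolute value. By \eqref{eq:growth},
\[
|\langle\theta_k-\lambda_k,\zeta\rangle|\le C\sqrt{m_kI_k}\,\log i+C\sqrt{m_k}\,I_k\log i\le C\,\frac{m_kI_k}{\log i}+C\log^3i.
\]
The last step uses $2\sqrt{xy}\le x+y$ and $\sqrt{m_k}\ge\log^2i$. Also $m_k-s_k\ge(1-2/\log i)\,m_k$. Thus on $G_i$, for large $i$, every pair and every $\lambda$ satisfy
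\begin{equation}\label{eq:evidence}
\log W_i(m,\lambda)\ge\Bigl(1-\frac C{\log i}\Bigr)\sum_km_kI_k-C\log^3i.
\end{equation}

\paragraph{Step 3: pairs that pass.}
Fix $\eps\in(0,1/2]$. We claim that on $G_i$, for large $i$, a pair $(1,m)$ passes in each of two cases:
\begin{itemize}
\item[(a)] $m_k=u_i$ for all $k\ne1$;
\item[(b)] $m_k\ge(1+\eps)\,a_k(n_i)+F_i$ for all $k\ne1$.
\end{itemize}
Only the $\lambda$ with $\Delta_1(\lambda)>0$ need to be checked. In case (a), \eqref{eq:kappa} and \eqref{eq:evidence} give $\log W_i\ge\kappa u_i/2-C\log^3i$. For large $i$ this exceeds $\log(\tau_i/\alpha_i)=O(i)$, so \eqref{eq:test} holds.

In case (b), write $n=n_i$. For large $i$ the inequality in (b) also holds for $k=1$, since $m_1=2n$. We apply \eqref{eq:com} to $\cA_n$ and arm $1$. We have $a_1(n)/n\to1$ and $\Delta_1(\lambda)\,a_1(n,\lambda)\le r(n,\lambda)$. So, for large $i$,
\[
\Lambda:=\log\frac{n\,\Delta_1(\lambda)}{r(n,\lambda)+\Delta_1(\lambda)}\le\Bigl(1+\frac\eps2\Bigr)\sum_ka_k(n)I_k+1.
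\]
With \eqref{eq:kappa} and \eqref{eq:evidence}, this yields $\log W_i\ge\Lambda+\kappa F_i/2-C\log^3i$ for large $i$. The test requires $\log W_i\ge\Lambda+\log(\tau_i/(n\alpha_i))$, and the last logarithm is $O(\log^2i)$. Since $F_i\ge\log^4i$, the claim follows.

\paragraph{Step 4: only the sampling steps matter.}
Let $H_i$ be the event that $G_i$ holds and that the leader of phase $i$ is arm $1$. By Step~1, the expected regret before phase $i$ is at most polynomial in $i$. A leader has been pulled at least $2n_i$ times, and $n_i$ grows exponentially. By Markov's inequality, $\P(H_i^c)$ is negligible.

By case (a) and vector (C), a phase with large $i$ restarts only on $H_i^c$. The decision to restart depends only on $U$ and the past, and $r(\tau_i)=O(i^\delta)$. So all restarts together have finite expected regret. The same is true of all skips, by \eqref{eq:skipcost}. It is also true of the sampling steps on $H_i^c$, because $\sum_iu_i\P(H_i^c)<\infty$.

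Now let $k\ne1$ and let $(M_i)$ be a deterministic sequence. Suppose that on $H_i$, for large $i$, every tested pair has $m_k\le M_i$. These sampling steps pull arm $k$ only when it has fewer than $M_i$ stored entries. Therefore
\begin{equation}\label{eq:reduction}
\E[N_k(T)]\le\max_{i_0\le i\le L}M_i+O(1).
\end{equation}
Note that $\log n_L\sim\log T$.

\paragraph{Step 5: proof of (ii) and (iii).}
For $\delta>1$, take $M_i=u_i$ in \eqref{eq:reduction}. For the other cases we work on $H_i$, where all limits below are uniform. By \eqref{eq:mle} with $s=F_i$, we have $\Delta_k(\hat\theta)\to\Delta_k$.

Let $\delta<1$ and $v_i=\lceil(1+2\eps)(c+\eps)(\log n_i)^\delta\rceil$. For large $i$, the value $v_i$ occurs in (A), and the cap $u_i$ is inactive for it. Since $\Delta_ka_k(n_i)\le r(n_i)$, its pair satisfies (b). The search stops there at the latest, so we may take $M_i=F_i+(1+o(1))\,v_i/\Delta_k$. Multiply \eqref{eq:reduction} by $\Delta_k$, sum over the $K-1$ suboptimal arms and let $\eps\to0$. This gives (iii).

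Let $\delta=1$. Fix $q\ge2$ and put $c_k(q)=\sup_{n\ge q}a_k(n)/\log n$, which is finite for $k\ne1$. By \eqref{eq:pinsker} and \eqref{eq:mle},
\[
\max_{n\le Q_i}|a_k(n,\hat\theta)-a_k(n)|\le C\,Q_i^{3/2}/\log i\longrightarrow0.
\]
As $Q_i\to\infty$, it follows that $h_k(q)\to c_k(q)$. Choose $\eps$ with $\eps\,c_k(q)\le1/(2q)$ for all $k\ne1$. For large $i$, the vector of index $q$ in (B) has
\[
x_k\ge\Bigl(c_k(q)+\frac1{2q}\Bigr)\log n_i\ge(1+\eps)\,a_k(n_i)\qquad(k\neq1).
\]
These entries are $O(i)$, so the cap is inactive and the pair passes by (b). The earlier vectors in (B) are smaller in every coordinate, and those in (A) have $x_k=O(i/\log i)$ for $k\neq1$. We may thus take $M_i=(c_k(q)+1/q+o(1))\log n_i$, and \eqref{eq:reduction} gives
\[
\limsup_{T\to\infty}\frac{\E[N_k(T)]}{\log T}\le c_k(q)+\frac1q.
\]
Letting $q\to\infty$ proves (ii). Since $\Delta_ka_k(n)\le r(n)$ for every $k$, (ii) implies (iii) for $\delta=1$.\hfill$\blacksquare$

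\section{What Can the Replay Trick Do?}\label{sec:replay}

We now allow arbitrary reward distributions and several best arms. If each restart reads the tapes from their beginning, the number of real pulls of an arm is a maximum over phases instead of a sum. This is not enough by itself, because rare large demands can make the expected maximum almost as large as the expected sum. We suppress such demands by a vote.

\begin{algo}[The Replay Trick $\DTr(\cA)$]
In phase $i=0,1,\dots$, let $w_i=\lceil2\log(i+2)\rceil$. Create $Kw_i$ independent copies of $\cA_{2^i}$ and rewind every tape. Repeat the following until some copy has received $2^i$ rewards.
\begin{enumerate}
\item Every copy has a pending request for an arm. Let $k$ be the first arm requested by at least $w_i$ copies; it exists by the pigeonhole principle.
\item Hand the next $w_i$ entries of tape $k$ to the first $w_i$ of these copies, one each. Pull arm $k$ whenever an entry is not yet stored. All other copies wait.
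\end{enumerate}
\end{algo}

This trick only runs $\cA$, and needs no other knowledge of it or of the rewards.

\subsection{Conserving Every Bound by Replaying}

\begin{theorem}\label{thm:replay}
For any base algorithm $\cA$, problem $\nu$, arm $k$ and time $T\ge1$, the anytime algorithm $\cA'=\DTr(\cA)$ satisfies, with $L=\lceil\log_2T\rceil$,
\[
\E_\nu[N_k(T)]\le13\,K\,\lceil2\log(L+2)\rceil\,\max_{n\le2T}a_k(n,\nu).
\]
Consequently, $R_T(\cA',\nu)\le13\,K(K-1)\lceil2\log(L+2)\rceil\max_{n\le2T}r(n,\nu)$.
\end{theorem}

There is no additive term. Every nondecreasing bound, evaluated at $2T$, is conserved up to a factor of order $\log\log T$. For geometric restarts the corresponding factor is of order $\log T$.

\subsection{A Regret Lower Bound for Bounded Rewards}

The following result is proved in Appendix~\ref{app:lbloglog}. Its first part shows that Theorem~\ref{thm:replay} has the right order in $T$. Its second part shows that Theorem~\ref{thm:skip} does not extend to all bounded rewards, whatever constant loss one allows.

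\begin{theorem}\label{thm:lbloglog}
Consider two-armed problems with rewards in $[0,1]$ and a unique best arm.
\begin{enumerate}
\item[(i)] For every large $T$, there is a base algorithm such that every anytime algorithm $\cB$ satisfies, for some problem $\nu$ and some $t\le T$,
\[
R_t(\cB,\nu)>\tfrac15\,(\log\log T)\,\max_{n\le2t}r(n,\nu).
\]
\item[(ii)] For every $\rho\ge1$, there are a set $\cM$, a problem $\nu\in\cM$, a constant $c>0$ and a base algorithm with $\sup_\cM r(n,\cdot)\le\sqrt n$ and $r(n,\nu)\le c\log n$, for which the following holds. Every anytime algorithm $\cB$ with $\sup_\cM R_T(\cB,\cdot)=O(\sqrt T)$ has $\limsup_TR_T(\cB,\nu)/\log T\ge\rho\,c$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:replay}}

Fix $k$, and let $S_i$ be the number of entries of tape $k$ read in phase $i$. Phase $L$ reads at least $2^L\ge T$ distinct entries in total, so at least $T$ rounds have been played when it ends. Hence $N_k(T)\le\max_{i\le L}S_i$. Let $\bar a=\max_{i\le L}a_k(2^i,\nu)$.

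Consider phase $i\le L$ and write $w=w_i$. Within this phase, each entry is handed out at most once. Its recipient depends only on the entries read earlier in the phase and on the internal randomness of the copies. So $S_i$ has the same law as if every copy had its own independent tapes. In that model, let $Z_j$ be the number of times that copy $j$ would pull arm $k$ if it ran to its horizon. The $Kw$ variables $Z_j$ are independent, with means at most $\bar a$.

Suppose that arm $k$ is selected in $t$ steps, so that $S_i=wt$. Copy $j$ then receives $z_j\le\min\{t,Z_j\}$ of its entries, and $\sum_jz_j=wt$. For any real $0<x\le t$, we have $\min\{Z_j/x,1\}\ge z_j/t$. Thus
\[
S_i\ge wx\quad\Longrightarrow\quad X:=\sum_{j=1}^{Kw}\min\{Z_j/x,1\}\ge w.
\]
The variable $X$ is a sum of independent $[0,1]$-valued terms, and $\E[X]\le Kw\bar a/x$. Chernoff's bound states that $\P(X\ge w)\le(e\,\E[X]/w)^w$. With $y=wx$, we obtain
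\[
\P(S_i\ge y)\le(eKw_i\bar a/y)^{w_i}\qquad\text{for all }y>0.
\]
If $\bar a=0$ we are done. Otherwise let $y_0=e^2Kw_L\bar a$. Since $w_i\ge2$ and $e^{-w_i}\le(i+2)^{-2}$, every $y\ge y_0$ satisfies $\P(S_i\ge y)\le(i+2)^{-2}(y_0/y)^2$. A union bound gives
\[
\E\Bigl[\max_{i\le L}S_i\Bigr]\le y_0+\Bigl(\frac{\pi^2}6-1\Bigr)\int_{y_0}^\infty\frac{y_0^2}{y^2}\,dy=\frac{\pi^2e^2}{6}\,Kw_L\bar a\le13\,Kw_L\bar a.
\]
As $2^L\le2T$, the first inequality follows. For the second, use $\Delta_k(\nu)\,a_k(n,\nu)\le r(n,\nu)$ and sum over the suboptimal arms.\hfill$\blacksquare$

\section{Conclusion}

For stochastic bandits, a doubling trick that keeps its samples does not have to choose between minimax and logarithmic guarantees. In exponential families it keeps both, including the coefficient of $\log T$ of each arm. For arbitrary rewards it keeps every bound up to a factor of order $\log\log T$, which cannot be avoided. Table~\ref{tab:summary} collects the losses.

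Three questions remain. We do not know whether the skipping test has an efficient substitute, what survives of Theorem~\ref{thm:skip}(ii) with several best arms, or what the optimal dependence on $K$ is in Theorem~\ref{thm:replay}.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|cc|cc}
&\multicolumn{2}{c|}{\citet{BK18}}&\multicolumn{2}{c}{This paper}\\
Bound&Geometric&Exponential&Skipping&Replay\\
\hline
$T^\gamma(\log T)^\delta$, $\gamma>0$&$\frac{b^\gamma(b-1)^\gamma}{b^\gamma-1}$&exponent $b\gamma$&$\frac{(b-1)^\gamma}{\gamma\log b}$&$O(K^2\log\log T)$\\
$\log T$, arm by arm&order $\log T$&$4$&$1$&$O(K\log\log T)$\\
$\log T$, total regret&order $\log T$&$4$&$K-1$&$O(K^2\log\log T)$
\end{tabular}
\caption{Multiplicative losses. Skipping assumes an exponential family and, in the last two rows, a unique best arm. Its losses in these rows are optimal among conversions that keep the $\sqrt T$ rate.}
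\label{tab:summary}
\end{table}

\appendix
\section{Omitted Proofs}

Both constructions rest on the same idea. Each alternative problem has a small gap, and it is eventually revealed by the rewards of arm $1$. So it threatens a $\sqrt n$ bound only in a limited window of horizons. A base algorithm guards against one alternative, while an anytime algorithm must guard against each in turn.

\subsection{Proof of Theorem~\ref{thm:lbK}}\label{app:lbK}

\paragraph{The problems.}
Choose $q>1$ with $(K-1)q^{-(K-1)}\ge K-1-\eta$, and then $p>1$ with $2p-1<q$. Let $c=1-1/p$. For $l\ge1$, let $\eps_l=\exp(-q^l)$ and $D_l=\eps_l^{-2p}$, and let $k(l)$ run cyclically through $2,\dots,K$. The problem $\nu$ has means $(0,-1,\dots,-1)$. In $\nu^l$, arm $1$ has mean $\eps_l^p=D_l^{-1/2}$, arm $k(l)$ has mean $\eps_l^p+\eps_l$, and the other arms have mean $-1$. Let $\cM=\{\nu,\nu^1,\nu^2,\dots\}$.

\paragraph{The base algorithm.}
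For $n<\eps_1^{-2}$, let $\cA_n$ be arbitrary. Otherwise define $l$ by $\eps_l^{-2}\le n<\eps_{l+1}^{-2}$. The algorithm follows three stages and stops after $n$ rounds.
\begin{enumerate}
\item Pull arm $k(l)$ exactly $s=\lceil c\log n+(\log n)^{3/4}\rceil$ times. If the average reward exceeds $-1+s^{-1/3}$, go directly to stage 3.
\item Pull arm $1$ until, for some $t$, the sum of its first $t$ rewards exceeds $2\sqrt{t\log n}$.
\item Run a fresh copy of kl-UCB$^{++}$ with horizon $n$.
\end{enumerate}
By \citet[Theorems~1 and~2]{MG17}, stage 3 has regret at most $76\sqrt{Kn}+2K$ on $\cM$, and $O(\log n)$ on each fixed problem.

On $\nu$, stage 3 is reached with probability at most $e^{-s^{1/3}/2}+n\cdot n^{-2}$, which tends to $0$. Hence $r(n,\nu)\le s+o(\log n)=(c+o(1))\log n$.

On $\nu^h$, stage 1 costs at most $2s$. For $t\ge16D_h\log n$, the threshold of stage 2 is at most half the expected sum. So that stage lasts more than $t$ rounds with probability at most $e^{-t/(8D_h)}$. Given that it is reached, its expected regret is therefore $O(\eps_h\min\{n,D_h\log n\})$, with a universal constant. This is $O(\log n)$ for fixed $h$. For the uniform bound there are three cases.
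\begin{itemize}
\item If $h>l$, then $\eps_hn\le\sqrt n$.
\item If $h<l$, then $\eps_hD_h\le\eps_{l-1}^{1-2p}\le n^{(2p-1)/(2q)}$, and this exponent is below $1/2$.
\item If $h=l$, then $\eps_l\min\{n,D_l\}\le n^{1-1/(2p)}=n^{(1+c)/2}$. Moreover, stage 2 is reached with probability at most
\[
\exp\bigl(-s(1-s^{-1/3})^2/2\bigr)\le\exp(-s/2+s^{2/3})=O(n^{-c/2}/\log n).
\]
\end{itemize}
In each case stage 2 costs $O(\sqrt n)$, uniformly in $h$.

\paragraph{The lower bound.}
Let $\cB$ be as in the statement, and let $t=\lceil D_l\rceil$ with $l\to\infty$. Then $\E_\nu[N_1(t)]/t\to1$, and
\[
\E_{\nu^l}[N_1(t)]/t\le t^{-1/2+o(1)}/\eps_l=t^{-c/2+o(1)}.
\]
Inequality \eqref{eq:com} gives
\[
\frac{t}{2D_l}+\frac{(1+2\eps_l)^2}{2}\,\E_\nu[N_{k(l)}(t)]\ge\Bigl(\frac c2-o(1)\Bigr)\log t.
\]
So $\E_\nu[N_{k(l)}(\lceil D_l\rceil)]\ge(c-o(1))\log D_l$. For a large $T$, consider the $K-1$ largest indices $l$ with $D_l\le T$. They correspond to all the suboptimal arms of $\nu$, and each has $\log D_l\ge q^{-(K-1)}\log T$. All these arms have gap $1$, so
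\[
R_T(\cB,\nu)\ge(K-1)\,q^{-(K-1)}\,(c-o(1))\log T.
\]
The choice of $q$ concludes the proof.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lbloglog}}\label{app:lbloglog}

\paragraph{The problems.}
Take $\Delta\in(0,1/8]$, a diverging sequence of reals $\Delta^{-2}\le t_1<t_2<\cdots$, and numbers $p_l\in(0,1/2]$. They will be specified at the end. Let $\eps_l=t_l^{-1/2}\le\Delta$ and $D_l=\sqrt{t_lt_{l+1}}$. A reward of arm $2$ has the form
\[
\frac X2+\frac14+\frac\sigma4\sum_{l\ge1}B_l\,3^{-l},
\]
where $X$ and the $B_l$ are bits, $\sigma$ is a uniform sign, and all are independent. This reward lies in $[0,1]$, determines $X$ and every $B_l$, and has mean $\E[X]/2+1/4$.
\begin{itemize}
\item In $\nu$, arm $1$ always returns $1/2$, $\E[X]=1/2-2\Delta$ and $\E[B_l]=p_l$ for all $l$. Arm $2$ has gap $\Delta$.
\item In $\nu^l$, arm $1$ returns $0$ or $1$ with probability $1/(2D_l)$ each, and $1/2$ otherwise. Also $\E[X]=1/2+2\eps_l$ and $B_l=0$, and the other bits are as in $\nu$. Arm $1$ has gap $\eps_l$.
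\end{itemize}
Let $\cM=\{\nu,\nu^1,\nu^2,\dots\}$.

\paragraph{The base algorithm.}
If $n<t_1$, then $\cA_n$ always plays arm $1$. Its regret is $0$ on $\nu$ and at most $\sqrt n$ on $\cM$. If $t_l\le n<t_{l+1}$, it plays arm $2$ until it sees $B_l=1$, then arm $1$ until it sees a reward other than $1/2$, and then arm $2$ to the end. Thus $r(n,\nu)\le\Delta/p_l$. On $\nu^h$, its regret is $0$ if $h=l$, at most $n\eps_h$ if $h>l$, and at most $\eps_hD_h=\sqrt{t_{h+1}}$ if $h<l$. Hence $\sup_\cM r(n,\cdot)\le\sqrt n$ for all $n$.

\medskip
The next lemma is a second moment argument for a mixture of alternatives.

\begin{lemma}\label{lem:mixture}
Let $\cB$ be an anytime algorithm, and let $s,T$ be positive integers with $\E_\nu[N_2(T)]\le s/2$. Let $\mathcal J$ be a set of $J$ indices, each satisfying $2(s+1)\le D_l\le T$ and $16e^{2p_ls}\le J$. Then, for some $l\in\mathcal J$,
\[
R_{\lfloor D_l\rfloor}(\cB,\nu^l)\ge\frac{e^{-9\Delta s}}{32}\Bigl(\frac{t_{l+1}}{t_l}\Bigr)^{1/4}\sqrt{D_l}.
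\]
\end{lemma}

\begin{proof}
Let $E$ be the event that $\cB$, when run with tape $1$ constant equal to $1/2$, has $N_2(T)\le s$. It depends only on the internal randomness of $\cB$ and the first $s$ entries of tape $2$. By Markov's inequality, $\P_\nu(E)\ge1/2$.

Let $V_l=(1-p_l)^{-s}$ if $B_l=0$ in all of these $s$ entries, and $V_l=0$ otherwise. Under $\nu$, the $V_l$ are independent, with mean $1$ and variance at most $(1-p_l)^{-s}\le e^{2p_ls}\le J/16$. Their average $\bar V$ over $\mathcal J$ thus has $\E_\nu|\bar V-1|\le1/4$. Hence $\E_\nu[\mathbf 1_E\bar V]\ge1/4$, and $\E_\nu[\mathbf 1_EV_l]\ge1/4$ for some $l\in\mathcal J$.

The likelihood ratio of one bit $X$ under $\nu^l$ against $\nu$ is at least $(1-4\Delta)/(1+4\Delta)\ge e^{-9\Delta}$. So that of the $s$ entries is at least $e^{-9\Delta s}V_l$, and $\P_{\nu^l}(E)\ge e^{-9\Delta s}/4$. Independently, the first $\lfloor D_l\rfloor$ entries of tape $1$ all equal $1/2$ with probability at least $(1-1/D_l)^{D_l}\ge1/4$. When both events occur, arm $1$ is played in at least $\lfloor D_l\rfloor-s\ge D_l/2$ of the first $\lfloor D_l\rfloor$ rounds. It remains to note that $\eps_lD_l=(t_{l+1}/t_l)^{1/4}\sqrt{D_l}$.
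\end{proof}

\paragraph{Proof of (i).}
Let $\rho=\lceil\frac15\log\log T\rceil$, and set
\[
s=4\rho,\quad\Delta=\frac1{9s},\quad p_l=\frac12,\quad t_l=(200\rho)^{4l},\quad J=\lceil16e^s\rceil,\quad\mathcal J=\{1,\dots,J\}.
\]
Here $D_l=(200\rho)^{4l+2}$ is an integer larger than $2(s+1)$. Also $\log\log D_J=(4+o(1))\rho$, so $D_J\le T$ for large $T$.

Recall that $r(n,\nu)\le2\Delta$ for all $n$. If $R_T(\cB,\nu)>2\rho\Delta$, the claim holds with $\nu$ and $t=T$. Otherwise $\E_\nu[N_2(T)]\le s/2$, and Lemma~\ref{lem:mixture} gives an index $l\le J$ with
\[
R_{D_l}(\cB,\nu^l)\ge\frac{200\rho}{32e}\sqrt{D_l}>\rho\sqrt{2D_l}\ge\rho\max_{n\le2D_l}r(n,\nu^l).
\]

\paragraph{Proof of (ii).}
Set
\[
J=\lceil16e^{13\rho}\rceil,\quad q=2^{1/J},\quad\Delta=\frac{q-1}{1000\rho},\quad t_l=\Delta^{-2}\exp(q^l),\quad p_l=\frac{q^{-l}}2.
\]
For $t_l\le n<t_{l+1}$ we have $r(n,\nu)\le2\Delta q^l\le c\log n$, with $c=2\Delta$.

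Suppose that $\limsup_TR_T(\cB,\nu)/\log T<\rho c$. Then $\E_\nu[N_2(T)]\le2\rho\log T$ for large $T$. For a large $h$, take
\[
\mathcal J=\{h,\dots,h+J-1\},\qquad T=\lceil t_{h+J}\rceil,\qquad s=\lceil12\rho q^h\rceil\le13\rho q^h.
\]
Since $\log T\le3q^h$, we have $\E_\nu[N_2(T)]\le s/2$. Each $l\in\mathcal J$ has $2p_ls\le13\rho$ and $2(s+1)\le D_l\le T$. Lemma~\ref{lem:mixture} therefore gives an index $l\ge h$ with
\[
\frac{R_{\lfloor D_l\rfloor}(\cB,\nu^l)}{\sqrt{D_l}}\ge\frac1{32}\exp\Bigl(\frac{(q-1)q^h}{4}-117\,\Delta\rho\,q^h\Bigr)\ge\frac1{32}\exp\Bigl(\frac{(q-1)q^h}{8}\Bigr).
\]
The right side diverges with $h$, so $\sup_\cM R_T(\cB,\cdot)$ is not $O(\sqrt T)$.\hfill$\blacksquare$

\end{document}
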